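# Systems of generalized quasivariational inclusions problems with nonconvex values: the exact order of acyclicity, with applications to equilibrium and optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we weaken the convexity assumptions in Lin's existence theorem for systems of generalized quasivariational inclusions. The unknowns of a system form a directed graph that records their dependence on each other. The capacity of an unknown is the largest number of cycles through it that the dimensions of the variables can carry. Suppose that the constraints are compact and upper semicontinuous, the test maps are lower semicontinuous, the relations are closed, and every cycle contains a variable ranging over an admissible convex set. We prove that a solution exists if the sets of values allowed for each unknown are nonempty and compact and have no reduced Čech cohomology in degrees below its capacity. The index set is arbitrary. When all variables range over admissible convex sets, none of these degrees can be omitted, at any vertex of any graph. From this result, we derive existence theorems for equations on spheres, equilibrium problems, mathematical programs and semi-infinite problems.

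**Keywords** Variational inclusion · Acyclic set · Feedback capacity · Collective fixed point · Equilibrium problem · Semi-infinite problem

## 1 Introduction

The generalized equation $0\in g(x,y)+Q(x,y)$, in which $g$ is a function and $Q$ is a multivalued map, goes back to the 1979 paper of Robinson [20]. In 2007, Lin [14] combined this model with the equilibrium problem of Blum and Oettli [4]. His main result is the following.

**Theorem 1.1** ([14, Theorem 3.1]) *Let $I$ be any set. For $i\in I$, let $X_i$ be a nonempty convex set in a locally convex space, $Y_i$ a nonempty convex set in a topological vector space (t.v.s.), and $Z_i$ a t.v.s. Put $X=\prod X_i$ and $Y=\prod Y_i$. Assume for each $i$ that*

- *$A_i:X\times Y\multimap X_i$ is upper semicontinuous, $T_i:X\multimap Y_i$ is continuous, and both are compact with nonempty closed convex values;*
- *$G_i:X\times Y\times Y_i\multimap Z_i$ is closed with nonempty values, concave or $\{0\}$-quasiconvex in $y$, and $\{0\}$-quasiconvex-like in $v_i$, and $0\in G_i(x,y,y_i)$.*

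*Then some $(x,y)$ satisfies $x_i\in A_i(x,y)$, $y_i\in T_i(x)$ and $0\in G_i(x,y,v_i)$ for all $v_i\in T_i(x)$ and all $i\in I$.*

Related problems were studied by Hai and Khanh [11], Luc [16], Lin and Ansari [15] and Balaj and Lin [1] under convexity or KKM conditions. In locally convex spaces, the convexity in $y$ can be dropped by the method of Shafer and Sonnenschein [21]; see Ionescu Tulcea [12].

Another line of work replaces convex values by acyclic ones. It starts with Eilenberg and Montgomery [7], Begle [3] and Debreu [5]. Park [17] treats arbitrary families of admissible convex sets, and Park et al. [18] treat compositions. If the whole problem is a composition of maps starting and ending in an $n$-dimensional convex set, the Vietoris–Begle theorem [2] allows one to ignore cohomology in degrees at least $n$. For this and related refinements, see Górniewicz [9]. The number $n$ is a global quantity. It typically grows with the size of the system, and is infinite for an infinite system.

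We show that the relevant number belongs to each unknown separately. Let $X_i,Y_i,V_i$ be topological spaces, and write $z=(x,y)\in X\times Y$. Let
$$A_i:X\times Y\multimap X_i,\qquad T_i:X\times Y\multimap Y_i,$$
$$S_i:X\times Y\multimap V_i,\qquad G_i:X\times Y\times V_i\multimap Z_i.$$
We consider the following problem:

(SVIP) Find $z=(x,y)$ such that $x_i\in A_i(z)$, $y_i\in T_i(z)$ and $0\in G_i(z,v)$ for all $v\in S_i(z)$ and all $i\in I$.

Its special cases include the following.

(i) If $S_i=T_i$ depends only on $x$, it is the problem of Theorem 1.1.

(ii) If $G_i$ is single valued, it is a system of equations.

(iii) If $G_i(z,v)=F_i(z,v)-\Lambda_i(z)$, it is the system of vector quasiequilibrium problems $F_i(z,v)\cap\Lambda_i(z)\ne\emptyset$.

(iv) If $S_i=T_i$ and $G_i(z,v)=f_i(x,y_i)-f_i(x,v)+[0,\infty)$, it is a constrained game, or the lower level of a bilevel problem.

(v) If $G_i(z,v)=g_i(z,v)+[0,\infty)$, it is the feasibility problem of a generalized semi-infinite program.

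In this paper, we attach a capacity $c$ to each unknown (Definition 2.3). It is at most $m$ whenever all feedback from that unknown to itself passes through $m$ real variables, wherever these lie in the system. Theorem 3.1 requires acyclicity only in degrees less than $c$. Thus nonempty values suffice when $c=0$, connected values suffice when $c=1$, and spheres of dimension at least $c$ are allowed. The theorem keeps compactness and semicontinuity assumptions of Lin's type, and asks that each cycle of dependence contain an admissible convex set. We do not address the different continuity assumptions of [11,15,16].

Theorem 3.1 contains Theorem 1.1. To our knowledge it is new even for finitely many finite-dimensional unknowns. Theorem 3.2 shows that the capacity is the exact threshold.

The proof uses chain approximations in the manner of Begle [2,3]. The new observation is that the dimensions of the simplices in a nonzero term of the Hopf trace form a circulation on the graph of the system.

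## 2 Preliminaries

All underlying spaces are nonempty, completely regular and Hausdorff. We abbreviate upper and lower semicontinuous by u.s.c. and l.s.c. A multivalued map is *closed* if its graph is closed, and *compact* if its range lies in a compact subset of the target. A compact map is closed if and only if it is u.s.c. with closed values. Entourages of compact spaces are taken symmetric. A set is *$\beta$-small* if any two of its points are $\beta$-close. We fix a field $\mathbb K$.

For a map $F$ on a convex set, put $u=\lambda u_1+(1-\lambda)u_2$, where $\lambda\in[0,1]$. As in [14], $F$ is

- *concave* if always $\lambda F(u_1)+(1-\lambda)F(u_2)\subseteq F(u)$;
- *$\{0\}$-quasiconvex* if $F(u)$ always contains $F(u_1)$ or $F(u_2)$;
- *$\{0\}$-quasiconvex-like* if $F(u)$ is always contained in $F(u_1)$ or in $F(u_2)$.

**Definition 2.1** (cf. [13]) A convex set $C$ in a t.v.s. is *admissible* if, for every compact $D\subseteq C$ and neighborhood $N$ of $0$, there are a polytope $\Pi\subseteq C$ and a continuous $p:D\to\Pi$ with $p(w)-w\in N$ for all $w\in D$.

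Schauder projections show that every convex set in a locally convex space is admissible.

**Definition 2.2** Let $m\in\{0,1,\dots,\infty\}$. A compact set is *acyclic below $m$* if it is nonempty and its reduced Čech cohomology over $\mathbb K$ vanishes in all degrees $0\le q<m$.

Nonempty compact convex sets are acyclic below $\infty$. An $n$-sphere is acyclic below $n$, but not below $n+1$.

**Definition 2.3** A *network* is a directed graph on a set $J$, with loops allowed, together with a space $C_j$ for each $j\in J$. Arcs are written $l\to j$. A *cycle* is a finite closed directed path without repeated vertices. A loop is a cycle.

A vertex $j$ is *linear* if $C_j$ is an admissible convex set. We then put $d(j)=\dim C_j\le\infty$. For other vertices, $d(j)=\infty$.

The *capacity* $c(j)$ is the supremum of the integers $m\ge0$ for which there are $m$ cycles through $j$, not necessarily distinct, such that every vertex $l$ lies on at most $d(l)$ of them.

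Clearly
$$c(j)\le\sum_{l\in W}d(l)\qquad\text{if }W\subseteq J\text{ meets every cycle through }j.\tag{1}$$
In a finite network the best such bound equals $c(j)$, by the max-flow min-cut theorem [8]. We shall not need this equality.

For a nonempty set $M$, let $\mathsf C(M)$ be the augmented chain complex over $\mathbb K$ whose $q$-simplices are all $(q+1)$-tuples in $M$. It is acyclic. All chain maps below preserve degree and augmentation. An empty tensor product is $\mathbb K$, and an empty Cartesian product is a point. We use three standard facts.

**Lemma 2.1** (see [22, Chapters 4 and 5])

(a) *A chain map into an acyclic complex, defined on a subcomplex of $\mathsf C(M)$ spanned by simplices, extends to $\mathsf C(M)$.*

(b) *The shuffle chain map $\nabla:\bigotimes_{k=1}^r\mathsf C(M_k)\to\mathsf C(\prod_k M_k)$ sends $\bigotimes\sigma_k$ to a combination of simplices with vertices in $\prod\sigma_k$. The Alexander–Whitney chain map $\Delta:\mathsf C(M)\to\mathsf C(M)^{\otimes r}$ sends $\sigma$ to a sum of tensor products of faces of $\sigma$. For $r=0$, $\Delta$ is the augmentation.*

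(c) (Hopf trace formula) *Every chain endomorphism $\Theta$ of a finite-dimensional acyclic complex satisfies $\sum_{q\ge0}(-1)^q\operatorname{tr}\Theta_q=1$.*

The next two lemmas are versions of the arguments in [2]. We prove them in the form needed here. If $D$ is compact, $A\subseteq D$ and $\beta$ is an entourage of $D$, let $\mathsf C(A,\beta)$ be the complex of $\beta$-small simplices with vertices in $\beta[A]$.

**Lemma 2.2** *Let $A\subseteq D$ be acyclic below $m$, and let $0\le q<m$. For every $\beta$ there is $\beta'\subseteq\beta$ such that every reduced $q$-cycle of $\mathsf C(A,\beta')$ bounds in $\mathsf C(A,\beta)$.*

*Proof* For a finite open cover of $A$, consider the complex of simplices lying in some member of the cover. By Dowker's theorem [6], its cohomology is that of the nerve, compatibly with refinements. So these cohomology spaces are finite-dimensional, and their direct limit is the Čech cohomology of $A$. Hence each cover has a refinement that induces zero in reduced cohomology of degree $q$, and by duality in reduced homology.

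It follows that, for some entourage $\gamma$, every reduced $q$-cycle of $\gamma$-small simplices in $A$ bounds a chain of $\beta$-small simplices in $A$. Take $\beta'$ with $(\beta')^3\subseteq\gamma\cap\beta$. Move each point of $\beta'[A]$ to a $\beta'$-close point of $A$. This turns a cycle of $\mathsf C(A,\beta')$ into a cycle of $\gamma$-small simplices in $A$. The prism between the two cycles lies in $\mathsf C(A,\beta)$. □

**Lemma 2.3** *Let $M,D$ be compact, and let $B:M\multimap D$ be u.s.c. with values acyclic below $m<\infty$. Let $\alpha,\beta$ be entourages of $M,D$. Then there are an entourage $\delta$ of $M$ and a chain map $f:\mathsf C(M)\to\mathsf C(D)$ with the following property. For each $\delta$-small simplex $\rho$ of dimension at most $m$, there is $a\in M$ such that*
$$\rho\subseteq\alpha[a]\qquad\text{and}\qquad f(\rho)\in\mathsf C(B(a),\beta).$$

*Proof* Put $\alpha_m=\alpha$ and $\beta_m=\beta$. We define $\alpha_q,\beta_q$ for $q=m-1,\dots,0$ as follows.

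For $a\in M$, Lemma 2.2, applied to $B(a)$, $q$ and $\beta_{q+1}$, gives an entourage $\beta^a$. Choose $\gamma^a$ with $(\gamma^a)^2\subseteq\beta^a$. Choose an open neighborhood $U_a\subseteq\alpha_{q+1}[a]$ of $a$ with $B(U_a)\subseteq\gamma^a[B(a)]$. Select finitely many $U_a$ covering $M$, and let $\beta_q$ be the intersection of the corresponding $\gamma^a$. Take $\alpha_q\subseteq\alpha_{q+1}$ so that every set $\alpha_q^2[b]$ lies in a selected $U_a$.

Put $\delta=\alpha_0$. By induction on $q\le m$, we define $f(\rho)$ and $a(\rho)$ for $\delta$-small $q$-simplices so that
$$\rho\subseteq\alpha_q[a(\rho)],\qquad f(\rho)\in\mathsf C(B(a(\rho)),\beta_q).$$
For a vertex $b$, take $a(b)=b$ and $f(b)\in B(b)$.

Let $\rho$ be a $\delta$-small $(q+1)$-simplex with a vertex $b$. Take a selected $U_a$ containing $\alpha_q^2[b]$. It contains $\rho$, and it contains $a(\rho')$ for every facet $\rho'$ of $\rho$. Thus $f(\partial\rho)$ is a reduced cycle of $\mathsf C(B(a),\beta^a)$. Let $f(\rho)$ be a chain of $\mathsf C(B(a),\beta_{q+1})$ with this boundary, and put $a(\rho)=a$.

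Finally, extend $f$ to all other simplices by Lemma 2.1(a). □

## 3 Existence results for systems of generalized quasivariational inclusions problems with nonconvex values

Consider a network with vertices $\mathbf x_i,\mathbf y_i$ and spaces $X_i,Y_i$ $(i\in I)$, with no loop at any $\mathbf y_i$. We call it a *network of* (SVIP) if

- $A_i$ depends only on the coordinates $z_l$ with $l\to\mathbf x_i$;
- $T_i$, $S_i$ and $G_i(\cdot,v)$ depend only on $y_i$ and on the coordinates $z_l$ with $l\to\mathbf y_i$.

The graph with all permitted arcs always qualifies. Write $z|_iw$ for the point obtained from $z$ by replacing $y_i$ with $w$, and put
$$
\begin{aligned}
P_i(z)&=\{v\in S_i(z):0\notin G_i(z,v)\},\\
H_i(z)&=\{w\in Y_i:w\in T_i(z|_iw),\ P_i(z|_iw)=\emptyset\},\\
Q_i(z,v)&=\{w\in Y_i:w\in T_i(z|_iw),\ 0\in G_i(z|_iw,v)\}.
\end{aligned}
$$
Thus $H_i(z)$ is the solution set of the $i$-th inclusion when the other unknowns are fixed, and $Q_i(z,v)$ is the corresponding set for a single test point. We now state our main result.

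**Theorem 3.1** *Let $I$ be any index set. Fix a network of* (SVIP) *in which every cycle contains a linear vertex. For each $i\in I$, assume that*

(i) *$A_i$ is compact and u.s.c., with values acyclic below $c(\mathbf x_i)$;*

(ii) *$T_i$ is compact and u.s.c. with closed values, and $S_i$ is l.s.c.;*

(iii) *the set $\{(z,v):0\in G_i(z,v)\}$ is closed;*

(iv) *one of the following holds, where the choice may depend on $i$:*

- (a) *$H_i(z)$ is acyclic below $c(\mathbf y_i)$ for all $z$;*
- (b) *$V_i$ is a convex set in a locally convex space, $S_i$ is compact and u.s.c. with nonempty closed convex values, $P_i$ has convex values, and $Q_i(z,v)$ is acyclic below $c(\mathbf y_i)+\dim V_i$ for all $z$ and all $v\in V_i$;*
- (c) *$V_i=Y_i$ is a convex set in a locally convex space, $S_i=T_i$ has nonempty convex values, and $y_i\notin\operatorname{co}P_i(z)$ for all $z$.*

*Then the solution set of* (SVIP) *is nonempty and compact.*

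Condition (c) is the known condition of [12,21]. It is included so that such inclusions can be combined with nonconvex ones. The main step of the proof is a collective fixed point theorem.

**Lemma 3.1** *Let $(C_j)_{j\in J}$ be a network in which every cycle contains a linear vertex, and put $C=\prod C_j$. For each $j$, let $B_j:C\multimap C_j$ be compact and u.s.c., depend only on the $z_l$ with $l\to j$, and have values acyclic below $c(j)$. Then some $z\in C$ satisfies $z_j\in B_j(z)$ for all $j$.*

*Proof* Choose compact sets $D_j\subseteq C_j$ containing $B_j(C)$, and put $D=\prod D_j$.

*Step 1. Reductions.* The sets $\{z\in D:z_j\in B_j(z)\}$ are closed, so it suffices to intersect finitely many of them. Fix the remaining coordinates in the sets $D_l$. Deleting vertices does not increase capacities. Hence we may assume that $J$ is finite.

Let $L$ be the set of linear vertices. For $j\in L$, take a polytope $\Pi_j\subseteq C_j$ and a continuous $p_j:D_j\to\Pi_j$. For $j\notin L$, put $\Pi_j=D_j$ and $p_j=\mathrm{id}$. Write $p=\prod p_j$. It suffices to find, for every such choice, a point $w\in D$ with
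$$w_j\in B_j(p(w))\qquad(j\in J).\tag{2}$$
Indeed, admissibility lets the $p_j$ tend uniformly to the identity. Since the $B_j$ are closed, a cluster point of the corresponding points $w$ is then a solution.

Fix the $\Pi_j$ and $p_j$. Regard $B_j$ as a map on $M_j=\prod_{l\to j}\Pi_l$, and put
$$m_j=\min\Big\{c(j),\ \sum_{l\in L}\dim\Pi_l\Big\}<\infty.$$
Since no cycle avoids $L$, we can number $J\setminus L$ as $j_1,\dots,j_r$ so that all arcs between these vertices go from a lower to a higher number.

*Step 2. Chain maps.* Let $\varepsilon_j$ be an arbitrary entourage of the compact space $D_j\cup\Pi_j$.

For $j\in L$, take a triangulation $K_j$ of $\Pi_j$ with $\varepsilon_j$-small simplices. Let $\mathsf S_j$ be its oriented chain complex, which is finite-dimensional and acyclic. For $w\in D_j$, let $k_j(w)$ be a vertex at which the barycentric coordinate of $p_j(w)$ is largest. This coordinate is at least $1/(1+\dim\Pi_j)$. By uniform continuity, there is an entourage $\beta_j\subseteq\varepsilon_j$ of $D_j$ such that
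$$(w,w')\in\beta_j\ \Longrightarrow\ k_j(w')\text{ is a vertex of the carrier of }p_j(w).\tag{3}$$
Here the carrier of a point is the smallest simplex of $K_j$ containing it. Therefore $k_j$ induces a chain map on the $\beta_j$-small simplices. Extend it to $s_j:\mathsf C(D_j)\to\mathsf S_j$.

Once $\beta_j$ is given, apply Lemma 2.3 to $B_j:M_j\multimap D_j$ with $m=m_j$, $\alpha=\prod_{l\to j}\varepsilon_l$ and $\beta=\beta_j$. We obtain $f_j:\mathsf C(M_j)\to\mathsf C(D_j)$ and an entourage $\delta_j$. After shrinking it, we may assume that $\delta_j=\prod_{l\to j}\delta_{lj}$.

We do this first for all $j\in L$. We then do it for $j=j_r,\dots,j_1$, taking
$$\beta_j=\varepsilon_j\cap\bigcap_{j\to k}\delta_{jk}.\tag{4}$$
The numbering ensures that the right side is already defined.

Finally, for $l\in L$, iterated barycentric subdivision gives a chain map $t_l:\mathsf S_l\to\mathsf C(\Pi_l)$. We choose it so that each simplex $\kappa$ is sent to a combination of simplices which have their vertices in $\kappa$ and are $\delta_{lj}$-small for all $l\to j$.

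*Step 3. The trace.* Attach a copy $\mathsf C_{lj}$ of $\mathsf C(\Pi_l)$ to each arc $l\to j$. Define a chain endomorphism $\Theta$ of $\mathsf S=\bigotimes_{l\in L}\mathsf S_l$ by composing the following operations. Factors are permuted, with the usual signs, whenever necessary.

1. For each $l\in L$, apply $\Delta t_l:\mathsf S_l\to\bigotimes_{l\to j}\mathsf C_{lj}$.
2. For $j=j_1,\dots,j_r$ in turn, apply $\Delta f_j\nabla:\bigotimes_{l\to j}\mathsf C_{lj}\to\bigotimes_{j\to k}\mathsf C_{jk}$.
3. The remaining factors belong exactly to the arcs ending in $L$. For each $j\in L$, apply $s_jf_j\nabla:\bigotimes_{l\to j}\mathsf C_{lj}\to\mathsf S_j$.

The complex $\mathsf S$ is finite-dimensional and acyclic. By Lemma 2.1(c), some basis element $\bigotimes_{l\in L}\kappa_l$ occurs with a nonzero coefficient in its own image under $\Theta$.

This coefficient is a finite sum of products of matrix entries of the maps above. Choose a nonzero product. It gives simplices $\sigma_l$, $\sigma_{lj}$, $\rho_j$ and $\tau_j$ such that

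- $\sigma_l$ occurs in $t_l(\kappa_l)$ if $l\in L$, and $\sigma_l=\tau_l$ if $l\notin L$;
- $\bigotimes_{l\to j}\sigma_{lj}$ occurs in $\Delta\sigma_l$, for each fixed $l$;
- $\rho_j$ occurs in $\nabla\big(\bigotimes_{l\to j}\sigma_{lj}\big)$ and $\tau_j$ occurs in $f_j(\rho_j)$, for each fixed $j$;
- $\kappa_j$ occurs in $s_j(\tau_j)$ if $j\in L$.

*Step 4. The circulation.* All these maps preserve degree. So $\rho_j,\tau_j,\sigma_j$, and also $\kappa_j$ when $j\in L$, have a common dimension $n_j$. Moreover,
$$\sum_{l:\,l\to j}\dim\sigma_{lj}\;=\;n_j\;=\;\sum_{k:\,j\to k}\dim\sigma_{jk}.$$
Thus the numbers $\dim\sigma_{lj}$ form a nonnegative integer circulation. By repeatedly following arcs of positive value and subtracting a cycle, we write it as a sum of cycles. Exactly $n_l$ of these cycles pass through $l$.

For $l\in L$, we have $n_l=\dim\kappa_l\le\dim\Pi_l\le d(l)$. For $l\notin L$, we have $d(l)=\infty$. So the $n_j$ cycles through $j$ satisfy the restriction in Definition 2.3, and $n_j\le c(j)$. Each of these cycles meets $L$, so also $n_j\le\sum_{l\in L}\dim\Pi_l$. Hence
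$$\dim\rho_j\le m_j\qquad(j\in J).\tag{5}$$

*Step 5. Passage to the limit.* We claim that for each $j$ there is $a_j\in M_j$ with
$$\rho_j\subseteq\Big(\prod_{l\to j}\varepsilon_l\Big)[a_j],\qquad\tau_j\in\mathsf C(B_j(a_j),\beta_j).\tag{6}$$
Treat the vertices in the order $j_1,\dots,j_r$, and then those of $L$. If $l\to j$, then $\sigma_l$ is $\delta_{lj}$-small. For $l\in L$ this follows from the choice of $t_l$. For $l\notin L$ it follows from (4) and the earlier instance of (6). By Lemma 2.1(b), $\rho_j$ is $\delta_j$-small. Now (5) and Lemma 2.3 give (6).

Let $w_j$ be a vertex of $\tau_j$. Every vertex of $\sigma_l$ is $\varepsilon_l$-close to $p_l(w_l)$. For $l\notin L$, this holds because $\sigma_l=\tau_l$ is $\beta_l$-small. For $l\in L$, it holds because (3) makes $\kappa_l$ a face of the carrier of $p_l(w_l)$.

The $l$-th coordinate of a vertex of $\rho_j$ is a vertex of $\sigma_l$. By (6), the $l$-th coordinate of $a_j$ is therefore $\varepsilon_l^2$-close to $p_l(w_l)$, and $w_j$ is $\varepsilon_j$-close to a point of $B_j(a_j)$. Let the $\varepsilon_j$ shrink, and take a cluster point of $w=(w_j)$ in $D$. Since the $B_j$ are closed, this point satisfies (2). □

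*Proof of Theorem 3.1* By (iii) and the lower semicontinuity of $S_i$, the set $\{z:P_i(z)=\emptyset\}$ is closed. Consequently $H_i$ and $Q_i$ are closed compact maps, and the solution set is compact. Suppose that it is empty.

Split $I$ into $I_a,I_b,I_c$ according to (iv). The set
$$E=\{z:x_i\in A_i(z),\ y_i\in T_i(z)\ (i\in I),\quad P_i(z)=\emptyset\ (i\in I_a)\}$$
is compact. Each $z^0\in E$ has some $i\in I_b\cup I_c$ and $v^0\in P_i(z^0)$. By (ii) and (iii), there are a closed convex neighborhood $N$ of $v^0$ and an open neighborhood $U$ of $z^0$ such that
$$\emptyset\ne S_i(z)\cap N\subseteq P_i(z)\qquad(z\in U).\tag{7}$$
Condition (7) involves only $y_i$ and the $z_l$ with $l\to\mathbf y_i$. Hence there is a continuous function $\phi\ge0$ of these coordinates such that $\phi(z^0)>0$ and (7) holds wherever $\phi>0$.

Choose finitely many such triples $(i_k,N_k,\phi_k)$ so that the sets $\{\phi_k>0\}$ cover $E$. For $i\in I_b\cup I_c$, put $\psi_i=\sum_{k:\,i_k=i}\phi_k$ and
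$$
\Phi_i(z)=\begin{cases}\displaystyle\sum_{k:\,i_k=i,\ \phi_k(z)>0}\frac{\phi_k(z)}{\psi_i(z)}\,\big(S_i(z)\cap N_k\big)&\text{if }\psi_i(z)>0,\\[3mm] S_i(z)&\text{if }\psi_i(z)=0.\end{cases}
$$
The values of $\Phi_i$ are nonempty compact convex subsets of those of $S_i$, and
$$\Phi_i(z)\subseteq\operatorname{co}P_i(z)\qquad\text{if }\psi_i(z)>0.\tag{8}$$
The map $\Phi_i$ is closed. At points where $\psi_i=0$, this follows from the closedness of $S_i$. At other points, pass to convergent subnets of the finitely many summands, using that $S_i$ is compact and closed.

We now enlarge the network. For $i\in I_c$, add a loop at $\mathbf y_i$. For $i\in I_b$, add a linear vertex $\mathbf v_i$ with space $V_i$. Give it incoming arcs from $\mathbf y_i$ and from all original predecessors of $\mathbf y_i$, and the single outgoing arc $\mathbf v_i\to\mathbf y_i$. (Treating the test point as a further unknown is a familiar device in minimax theory; compare [10].)

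Apart from the new loops and the cycles $\mathbf y_i\to\mathbf v_i\to\mathbf y_i$, every cycle becomes a cycle of the original network when the new vertices are deleted. So every cycle still contains a linear vertex. The capacities of all $\mathbf x_i$, and of $\mathbf y_i$ for $i\in I_a$, do not increase. For $i\in I_b$, the capacity of $\mathbf y_i$ increases by at most $\dim V_i$.

Apply Lemma 3.1 with $B_{\mathbf x_i}=A_i$ and
$$B_{\mathbf y_i}=H_i\quad(i\in I_a),\qquad B_{\mathbf y_i}=Q_i,\ \ B_{\mathbf v_i}=\Phi_i\quad(i\in I_b),\qquad B_{\mathbf y_i}=\Phi_i\quad(i\in I_c).$$
We obtain a fixed point $(z,(v_i)_{i\in I_b})$. Then $z\in E$, so $\psi_i(z)>0$ for some $i\in I_b\cup I_c$.

If $i\in I_c$, then (8) gives $y_i\in\operatorname{co}P_i(z)$, contrary to (c). If $i\in I_b$, then (8) and the convexity of $P_i(z)$ give $0\notin G_i(z,v_i)$, contrary to $y_i\in Q_i(z,v_i)$. □

The next theorem shows that each degree occurring in (i) and (iv)(a) is needed.

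**Theorem 3.2** *Take any network on the vertices $\mathbf x_i,\mathbf y_i$ $(i\in I)$ in which all vertices are linear and no $\mathbf y_i$ has a loop. Let $j$ be a vertex, and let $q$ be an integer with $0\le q<c(j)$. Then there is a problem* (SVIP) *with this network which has no solution, although*

- *each $A_i$ is compact and u.s.c., each $S_i=T_i$ is constant with a nonempty compact convex value, and each $G_i$ is closed;*
- *all the maps $A_i,H_i$ are single valued except the one belonging to $j$, whose values are $q$-spheres or closed hemispheres of them.*

*In particular, all values of $A_i$ and $H_i$ are nonempty, and their only nonzero reduced cohomology occurs at $j$ in degree $q$.*

*Proof* Put $m=q+1$. Take cycles $\gamma_1,\dots,\gamma_m$ through $j$ as in Definition 2.3. For a vertex $l$, with space $C_l$, let $R_l=\{r:l\in\gamma_r\}$. Since $|R_l|\le d(l)$, we may identify the cube $\Pi_l=[-1,1]^{R_l}$ affinely with a subset of $C_l$. Continuous real functions extend from compact subsets of completely regular spaces, so there is a retraction $e_l:C_l\to\Pi_l$.

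Define $u_l(z)\in\Pi_l$ as follows. Its $r$-th coordinate is the $r$-th coordinate of $e_k(z_k)$, where $k$ precedes $l$ on $\gamma_r$. Put $B_l(z)=\{u_l(z)\}$ for $l\ne j$, and
$$B_j(z)=\{w\in\Pi_j:|w|=1,\ \langle w,u_j(z)\rangle\le0\},$$
with the Euclidean structure of $[-1,1]^m$. These maps are compact and closed, and $B_l$ depends only on the predecessors of $l$.

Suppose that $z_l\in B_l(z)$ for all $l$. Then the $r$-th coordinate is passed unchanged along $\gamma_r$, so $u_j(z)=z_j$. This gives $1=|z_j|^2\le0$, which is impossible.

It remains to take $A_i=B_{\mathbf x_i}$, $V_i=Y_i$, $S_i=T_i=\Pi_{\mathbf y_i}$ and $G_i(z,v)=B_{\mathbf y_i}(z)-y_i$. Then $H_i=B_{\mathbf y_i}$. □

**Remark 3.1** The order in (iv)(b) cannot be lowered in general either. Let $X$ and $V$ be the closed unit balls of $\mathbb R^m$ and $\mathbb R^e$, where $m+e\ge1$. Let $Y$ be the unit sphere of $\mathbb R^m\times\mathbb R^e$, with points $y=(y',y'')$. Put
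$$A(z)=\{y'\},\quad T(z)=Y,\quad S(z)=V,\quad G(z,v)=\langle x,y'\rangle+\langle v,y''\rangle+[0,\infty).$$
For the network $\mathbf x\to\mathbf y\to\mathbf x$ we have $c(\mathbf y)=m$. The sets $P(z)$ are convex, and the sets $Q(z,v)$ are acyclic below $m+e-1$. Testing a solution with $v=y''$ would give $|y|^2\le0$.

The requirement that cycles contain a linear vertex cannot simply be dropped, as the antipodal map of a circle shows.

**Corollary 3.1** *Theorem 1.1 follows from Theorem 3.1, including the case where the $Y_i$ lie in spaces that are not locally convex.*

*Proof* Put $T=\prod T_i$ and $G(x,y,v)=\prod G_i(x,y,v_i)$. Let
$$H(x)=\{y\in T(x):0\in G(x,y,v)\text{ for all }v\in T(x)\}.$$
The assumption on the variable $y$ makes $H(x)$ convex.

Suppose that $H(x)=\emptyset$. Then finitely many open sets $\{y:0\notin G_{i_k}(x,y,v^k)\}$, with $v^k\in T_{i_k}(x)$, cover the compact set $T(x)$. Choose nonempty polytopes $\Pi_i\subseteq T_i(x)$ with $v^k\in\Pi_{i_k}$. The sets $\{v_i:0\notin G_i(x,y,v_i)\}$ are convex and do not contain $y_i$. So Theorem 3.1 with (c) applies on $\prod\Pi_i$, with $x$ fixed and constant constraints $\Pi_i$. It gives a point of $T(x)$ outside the cover. Hence $H(x)\ne\emptyset$.

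Now assign the space $Y$ and the data $S=T$ and $G$ to one index. Give the other $\mathbf y$-vertices one-point spaces and trivial data. Use all permitted arcs. At most one vertex is not linear, and it has no loop. Theorem 3.1 with (a) completes the proof. □

We next consider a system of equations whose partial solution sets need not be acyclic.

**Corollary 3.2** *Let each $X_i$ be an admissible convex set, and let $Y_i$ be the unit sphere of $\mathbb R^{n_i}$. Let $M_i:X\to\mathbb R^{r_i\times n_i}$ and $b_i:X\to\mathbb R^{r_i}$ be continuous. Assume that, for each $x$, the equation $M_i(x)w=b_i(x)$ has a solution with $|w|\le1$. Take a network of the system*
$$x_i\in A_i(x,y),\qquad M_i(x)y_i=b_i(x),\qquad y_i\in Y_i\qquad(i\in I)$$
*with no arcs between $\mathbf y$-vertices. If condition* (i) *of Theorem 3.1 holds and $n_i-r_i>c(\mathbf y_i)$ for all $i$, then the system has a solution.*

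*Proof* Take $T_i=Y_i$, a one-point test set, and $G_i=\{M_i(x)y_i-b_i(x)\}$. Then $H_i(z)$ is a point or a sphere of dimension at least $n_i-r_i-1\ge c(\mathbf y_i)$. Every cycle contains an $\mathbf x$-vertex. Apply Theorem 3.1 with (a). □

**Remark 3.2** For example, let $X_i=\mathbb R^2$ and $A_i(x,y)=\{\pi_i(y_i)\}$, with $\pi_i$ continuous. By (1), $c(\mathbf y_i)\le2$. So $n_i\ge r_i+3$ suffices, even if $I$ is infinite and every equation depends on every $x_l$. In that case no set of variables of finite total dimension meets all cycles.

## 4 Systems of equilibrium problems

We first apply Theorem 3.1 to vector quasiequilibrium problems.

**Theorem 4.1** *In Theorem 3.1, let $G_i(z,v)=F_i(z,v)-\Lambda_i(z)$, and replace* (iii) *by*

(iii)₁ *$F_i:X\times Y\times V_i\multimap Z_i$ is u.s.c. with compact values, and $\Lambda_i:X\times Y\multimap Z_i$ is closed.*

*Then there is $z=(x,y)$ such that $x_i\in A_i(z)$, $y_i\in T_i(z)$ and $F_i(z,v)\cap\Lambda_i(z)\ne\emptyset$ for all $v\in S_i(z)$ and all $i\in I$.*

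*Proof* Let $(z^\alpha,v^\alpha)\to(z,v)$ and $u^\alpha\in F_i(z^\alpha,v^\alpha)\cap\Lambda_i(z^\alpha)$. By the assumption on $F_i$, a subnet of $(u^\alpha)$ converges to some $u\in F_i(z,v)$. Since $\Lambda_i$ is closed, $u\in\Lambda_i(z)$. Hence (iii) holds. □

The next result is an equilibrium theorem of Debreu's type [5] for players who interact through finite-dimensional signals. The strategy spaces need no linear structure.

**Theorem 4.2** *Let $I$ be the vertex set of a network without loops, with spaces $X_i=\mathbb R^{n_i}$ and capacities $c(i)$. For each $i$, assume that*

(i) *$Y_i$ is compact, and $\pi_i:Y_i\to X_i$ and $f_i:X\times Y_i\to\mathbb R$ are continuous;*

(ii) *$T_i:X\multimap Y_i$ is continuous with nonempty closed values;*

(iii) *$T_i$ and $f_i(\cdot,v)$ depend only on the $x_l$ with $l\to i$;*

(iv) *for each $x$, the set of minimizers of $f_i(x,\cdot)$ on $T_i(x)$ is acyclic below $c(i)$.*

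*Then there is $y\in Y$ such that, with $x=(\pi_l(y_l))_{l\in I}$, each $y_i$ minimizes $f_i(x,\cdot)$ on $T_i(x)$.*

*Proof* Put $A_i(z)=\{\pi_i(y_i)\}$, $S_i=T_i$ and $G_i(z,v)=f_i(x,y_i)-f_i(x,v)+[0,\infty)$. Use the arcs $\mathbf y_i\to\mathbf x_i$, and the arcs $\mathbf x_l\to\mathbf y_i$ for $l\to i$. The cycles correspond to those of the given network, so $c(\mathbf y_i)\le c(i)$. Apply Theorem 3.1 with (a). □

**Remark 4.1** By (1), $c(i)\le\min\{n_i,\sum_{l\to i}n_l\}$. The bound $c(i)\le n_i$ does not depend on the number of players.

## 5 Applications to optimization theory

We begin with mathematical programs constrained by a system of inclusions.

**Theorem 5.1** *Under the assumptions of Theorem 3.1, every l.s.c. function $h:X\times Y\to\mathbb R$ attains its minimum on the solution set of* (SVIP).

*Proof* That set is nonempty and compact. □

With the data of Theorem 4.1, this is an existence theorem for programs with systems of equilibrium constraints. With those of Theorem 4.2, it is one for bilevel problems whose lower level solution sets may have holes. For semi-infinite problems, condition (b) allows the constraints to be examined one at a time.

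**Corollary 5.1** *Let $X\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^e$ be compact and convex, and let $Y$ be a compact space. Assume that*

(i) *$A:X\times Y\multimap X$ is u.s.c., $S:X\times Y\multimap V$ is continuous, and both have nonempty closed convex values;*

(ii) *$g:X\times Y\times V\to\mathbb R$ is l.s.c., and quasiconcave in $v$;*

(iii) *$\{y\in Y:g(x,y,v)\le0\}$ is acyclic below $m+e$ for all $(x,v)\in X\times V$.*

*Then, for every l.s.c. function $h:X\times Y\to\mathbb R$, the problem*
$$\min h(x,y)\quad\text{s.t.}\quad x\in A(x,y),\quad g(x,y,v)\le0\ \text{ for all }v\in S(x,y)$$
*is feasible and has an optimal solution.*

*Proof* Take $T(z)=Y$ and $G(z,v)=g(z,v)+[0,\infty)$. Every cycle contains $\mathbf x$, so $c(\mathbf y)\le m$. The sets $P(z)=\{v\in S(z):g(z,v)>0\}$ are convex. Thus Theorem 3.1 applies with (b), and Theorem 5.1 gives the result. □

**Remark 5.1** For $m=0$ and $e=1$, condition (iii) asks only for nonempty connected sets, as in the minimax theorems of Ricceri [19]. By Remark 3.1, the order $m+e$ is optimal for all $m,e$ with $m+e\ge1$.
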